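# A Short Proof of the Excess-Mass Rate Bound for Anomaly Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking unlabeled observations by degree of abnormality amounts to learning a scoring function, whose quality can be measured by its Excess-Mass (EM) curve. Goix, Sabourin and Clémençon proved that nested empirical clusters, computed on a geometric grid of levels, yield an EM curve uniformly within $O(n^{-1/2})$ of the optimal one, even when the support is unbounded. We derive their theorem from a single chain of inequalities. The point is that one minus the optimal curve equals $\int\min(f,t)$, which grows by a factor of at most $\rho$ when the level $t$ is multiplied by $\rho\ge1$. No derivative is computed and no volume is estimated. The constant is explicit, and the density may be unbounded or have flat parts.

## 1 Introduction

In fraud detection or system monitoring, suspicious observations are inspected one at a time, and one must decide which come first. A *scoring function* $s:\mathcal X\to\mathbb R_+$ on the feature space $\mathcal X\subset\mathbb R^d$ provides such an order, low scores being the most abnormal. Ideally, its level sets are those of the density $f$ of the data.

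Goix, Sabourin and Clémençon [4] proposed to assess $s$ by comparing its Excess-Mass curve $\mathrm{EM}_s$ with the optimal curve $\mathrm{EM}^*$. Their main result, Theorem 2 of [4], bounds the gap at rate $n^{-1/2}$, uniformly down to level zero and with no tail condition.

The purpose of this note is to give a simpler proof of that theorem, for the same estimator and with the same bound. We work with $L^*=1-\mathrm{EM}^*$ and $L_s=1-\mathrm{EM}_s$. Let $s$ be the learned score, $t_k\ge t$ a grid level, and $\Delta_n$ the uniform deviation of the empirical measure. The argument is then

$$L_s(t)\ \le\ L^*(t_k)+2\Delta_n\ \le\ \frac{t_k}{t}\,L^*(t)+2\Delta_n .$$

Section 2 reviews earlier work, and Section 3 rewrites the criterion as a risk. Section 4 describes the estimator and treats compact supports. The main theorem and its version with model bias are stated in Section 5. An example in Section 6, which the proofs of the theorems do not use, explains the role of nestedness. Proofs are collected in the Technical Details section. Theorems carry the same numbers as in [4].

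## 2 Background and related work

Throughout, $X_1,\dots,X_n$ are i.i.d. with distribution $F$ and density $f$ with respect to Lebesgue measure $\mathrm{Leb}$, and $F_n$ is their empirical measure. All sets and functions are Borel. As usual, suprema of empirical processes are assumed measurable.

The excess mass approach is due to Hartigan [5], Müller and Sawitzki [7] and Polonik [8]. Stacking empirical clusters gives Polonik's *silhouette* [9]. In anomaly ranking, the EM curve was introduced as an alternative to the Mass-Volume curve of [2], which is developed further in [3].

The only earlier proof of the main theorem that we know is that of [4]. It controls the error at grid levels by the standard comparison between empirical and true optimizers, which we keep. It then takes four further steps:

1. For bounded $f$ without flat parts (assumptions $\mathbf A_1$ and $\mathbf A_2$ there), $\mathrm{EM}^*$ is shown to have derivative $-\lambda(t)$, where $\lambda(t)=\mathrm{Leb}\{f\ge t\}$.
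2. The error between two grid levels is bounded by $\lambda(t_{k+1})(t_k-t_{k+1})$.
3. Since $\lambda$ may blow up at zero, the mesh is tuned to a majorant of $\lambda$, which Markov's inequality supplies.
4. The infinite grid is reached by comparison with finite grids and a passage to the limit.

Here these four steps are replaced by the inequality $\min(f,u)\le(u/t)\min(f,t)$ for $u\ge t$, and $\mathbf A_1$ and $\mathbf A_2$ disappear. No result of [4] is invoked.

Both ingredients have precedents. Up to normalization, the risk used below is the classification risk that Steinwart, Hush and Scovel [10] attach to density level detection. Rounding a parameter to a geometric grid, at the cost of a factor $1+\varepsilon$ in a nonnegative objective, is a standard device in parametric optimization; see Bazgan et al. [1]. Our contribution is to observe that together they prove the theorem.

## 3 The Excess-Mass curve as a risk

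For $t>0$, charge a set $\Omega$ for the mass it misses and for the volume it occupies:

$$L_t(\Omega)=1-F(\Omega)+t\,\mathrm{Leb}(\Omega).$$

This quantity is nondecreasing in $t$, and $1-L_t(\Omega)$ is the excess mass of $\Omega$. The curves of [4] can thus be written as follows.

**Definition 1** (EM curves). For $t>0$ and $s:\mathcal X\to\mathbb R_+$, set $\mathrm{EM}^*(t)=1-L^*(t)$ and $\mathrm{EM}_s(t)=1-L_s(t)$, where

$$L^*(t)=\inf_{\Omega}L_t(\Omega),\qquad L_s(t)=\inf_{u>0}L_t(\{s\ge u\}).$$

Since $L_s\ge L^*$, the error to be bounded is $|\mathrm{EM}^*-\mathrm{EM}_s|=L_s-L^*$. In the expression $L_t(\Omega)=\int(f\mathbf 1_{\Omega^c}+t\mathbf 1_\Omega)$, the integrand is minimized at every point by $\Omega=\{f\ge t\}$. Hence

$$L^*(t)=\int_{\mathcal X}\min(f(x),t)\,dx. \tag{1}$$

It follows at once that

$$0\le L^*(t)\le1\qquad\text{and}\qquad L^*(u)\le\frac ut\,L^*(t)\quad\text{for }u\ge t. \tag{2}$$

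## 4 Learning a scoring function from nested clusters

Let $\mathcal G$ be a class of subsets of $\mathcal X$. We use two assumptions from [4] and keep their labels.

$\mathbf A_3$ *For every $t>0$, the class $\mathcal G$ contains a set $\Omega^*_t$ with $L_t(\Omega_t^*)=L^*(t)$.*

$\mathbf A_4$ *There is a constant $C$ such that, for all $n$,*

$$\mathcal R_n:=\mathbb E\sup_{\Omega\in\mathcal G}\frac1n\Big|\sum_{i=1}^n\epsilon_i\mathbf 1_{X_i\in\Omega}\Big|\le\frac C{\sqrt n},$$

*where the $\epsilon_i$ are independent uniform signs, independent of the sample.*

The sample enters the analysis only through $\Delta_n=\sup_{\Omega\in\mathcal G}|F_n(\Omega)-F(\Omega)|$, which we control by the same textbook bound as [4]. Symmetrization gives $\mathbb E\Delta_n\le2\mathcal R_n$ [12, Lemma 2.3.1]. Changing one observation moves $\Delta_n$ by at most $1/n$, so McDiarmid's inequality [6] gives $\mathbb P(\Delta_n>\mathbb E\Delta_n+x)\le e^{-2nx^2}$ for $x>0$. Under $\mathbf A_4$, for any $\delta\in(0,1)$, we thus have with probability at least $1-\delta$

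$$2\Delta_n\le\frac{4C+\sqrt{2\log(1/\delta)}}{\sqrt n}. \tag{3}$$

Let $L_{n,t}(\Omega)=1-F_n(\Omega)+t\,\mathrm{Leb}(\Omega)$. An *empirical $t$-cluster* is a minimizer of $L_{n,t}$ over $\mathcal G$, that is, a maximizer of the empirical excess mass. As in Sections 4 and 5.1 of [4], take levels $t_1>t_2>\cdots$ and empirical $t_k$-clusters $\hat\Omega_{t_1}\subset\hat\Omega_{t_2}\subset\cdots$, and set

$$s_N=\sum_{k=1}^N(t_k-t_{k+1})\,\mathbf 1_{\hat\Omega_{t_k}}. \tag{4}$$

We allow $N=\infty$. The following deterministic bound needs neither $\mathbf A_3$ nor $\mathbf A_4$.

**Lemma 1** (Basic inequality). *For every integer $k\le N$, every $t\in(0,t_k]$ and every $\Omega\in\mathcal G$,*

$$L_{s_N}(t)\le L_{t_k}(\Omega)+2\Delta_n .$$

To produce nested clusters, Algorithm 1 of [4] takes running unions of arbitrary ones. This is justified under a closure condition, satisfied by the histogram classes used in the simulations of [4].

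**Proposition 1** (Running unions). *Suppose that $\mathcal G$ is closed under finite unions and intersections. If $\tilde\Omega_{t_i}$ is an empirical $t_i$-cluster for each $i\le k$, then $\bigcup_{i\le k}\tilde\Omega_{t_i}$ is an empirical $t_k$-cluster.*

**Remark 1** (Related work). This is the part of Proposition 3 of [4] that concerns unions. The closure condition is not stated there, but its proof uses it, and Section 6 shows that it cannot simply be omitted. The exchange argument behind it is classical (see [9, 11]), and we include it for completeness. Our theorems hold for any nested clusters, whether or not $\mathcal G$ satisfies the closure condition.

**Theorem 1** (Compact support). *Assume $\mathbf A_3$ and $\mathbf A_4$, and let $f$ have compact support. Let $t_1>\dots>t_K>t_{K+1}=0$ satisfy $t_k-t_{k+1}\le c/\sqrt n$ for all $k\le K$. Then, with probability at least $1-\delta$,*

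$$\sup_{0<t\le t_1}|\mathrm{EM}^*(t)-\mathrm{EM}_{s_K}(t)|\le\frac{4C+\sqrt{2\log(1/\delta)}+c\,\mathrm{Leb}(\operatorname{supp}f)}{\sqrt n}.$$

The mesh condition includes the last interval $(0,t_K]$, as it does in the proof given in [4].

## 5 Extensions: unbounded support and model bias

### 5.1 Distributions with arbitrary support

By (2), what matters is the ratio of consecutive levels, whatever the tails of $f$. This explains the grid of [4],

$$t_k=\frac{t_1}{(1+1/\sqrt n)^{k-1}},\qquad k\ge1,\quad t_1>0. \tag{5}$$

We can now state the main result.

**Theorem 2** (Unbounded support). *Let $f$ be any density, assume $\mathbf A_3$ and $\mathbf A_4$, and define $s_N$ by (4) and (5). Put $A=4C+1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $N\in\{1,2,\dots\}\cup\{\infty\}$,*

$$\sup_{0<t\le t_1}|\mathrm{EM}^*(t)-\mathrm{EM}_{s_N}(t)|\le\frac{A+\sqrt{2\log(1/\delta)}}{\sqrt n}+r_N, \tag{6}$$

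*where $r_N=1-\mathrm{EM}^*(t_N)$ for finite $N$ and $r_\infty=0$. Moreover, as $N\to\infty$, we have $r_N\to0$ and $s_N\to s_\infty$ uniformly.*

**Remark 2** (Conventions). For finite $N$, [4] also uses $t_N$ as the last weight in (4). This leaves the family of level sets unchanged and moves $s_N$ by at most $t_{N+1}$, so the theorem covers both conventions. The formula for $s_\infty$ in the statement of [4] has a misprinted sign and index. Ours is the limit that appears in its proof.

### 5.2 Model bias

Assumption $\mathbf A_3$ may be replaced by the following one.

$\tilde{\mathbf A}_3$ *There is a countable partition of $\mathcal X$ such that every union of cells belongs to $\mathcal G$.*

Let $\bar f$ equal the average of $f$ on each cell of finite positive volume, and zero on any other cell.

**Theorem 3** (Biased clusters). *Under $\tilde{\mathbf A}_3$ and $\mathbf A_4$, the conclusions of Theorem 2 hold with $\|f-\bar f\|_{L^1}$ added to the right-hand side of (6).*

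## 6 An example

The sets in (4) are nested and are themselves empirical clusters, as stipulated in Section 5.1 of [4]. One might hope that Theorem 2 extends to running unions of clusters from an arbitrary class. It does not.

**Proposition 2** (Unions in a general class). *There are a bounded density without flat parts, a class $\mathcal G$ satisfying $\mathbf A_3$ and $\mathbf A_4$, and a choice of empirical clusters $\tilde\Omega_{t_k}$ on the grid (5) with $t_1=1$, with the following property. If $s_N$ is built from the sets $\bigcup_{i\le k}\tilde\Omega_{t_i}$, then with probability tending to one as $n\to\infty$,*

$$\mathrm{EM}^*(1/2)-\mathrm{EM}_{s_N}(1/2)\ge\frac1{256}\qquad\text{for all finite }N.$$

For $N=n$, by contrast, the right-hand side of (6) tends to zero. In the example, each cluster wastes a volume of order $n^{-1/2}$, and the unions accumulate this waste.

## 7 Conclusion

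One minus the excess mass is a sum of two nonnegative costs, so a small relative change in the level causes a small relative change in the optimal risk. Together with the basic inequality of empirical risk minimization, this gives the uniform rate of [4] for every density whose level sets lie in $\mathcal G$.

## Technical Details

**Proof of Lemma 1.** By nestedness, $\hat\Omega_{t_k}=\{s_N\ge\sum_{j=k}^N(t_j-t_{j+1})\}$ is a level set of $s_N$. Using in turn this fact with $t\le t_k$, the definition of $\Delta_n$, the optimality of $\hat\Omega_{t_k}$, and the definition of $\Delta_n$ again, we get

$$L_{s_N}(t)\le L_{t_k}(\hat\Omega_{t_k})\le L_{n,t_k}(\hat\Omega_{t_k})+\Delta_n\le L_{n,t_k}(\Omega)+\Delta_n\le L_{t_k}(\Omega)+2\Delta_n.\qquad\square$$

**Proof of Theorem 1.** For $t\in(t_{k+1},t_k]$, Lemma 1 with $\Omega=\Omega^*_{t_k}$ and formula (1) give

$$L_{s_K}(t)-L^*(t)\le2\Delta_n+\int\big[\min(f,t_k)-\min(f,t)\big].$$

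The integrand is at most $c/\sqrt n$ and vanishes outside the support of $f$. Apply (3). $\square$

**Proof of Theorem 2.** Given $t\in(0,t_1]$, let $k\le N$ be the largest integer with $t_k\ge t$. It exists even for $N=\infty$, since $t_k\to0$. Lemma 1 with $\Omega=\Omega^*_{t_k}$, followed by (2), gives

$$L_{s_N}(t)\ \le\ L^*(t_k)+2\Delta_n\ \le\ \frac{t_k}t\,L^*(t)+2\Delta_n. \tag{7}$$

If $k=N$, the middle expression equals $r_N+2\Delta_n$. If $k<N$, then $t>t_{k+1}$, so $t_k/t\le1+1/\sqrt n$. Since $0\le L^*\le1$, in both cases

$$L_{s_N}(t)-L^*(t)\le2\Delta_n+\frac1{\sqrt n}+r_N,$$

and (3) yields (6). Finally, $0\le s_\infty-s_N\le t_{N+1}\to0$, and $r_N=\int\min(f,t_N)\to0$ by dominated convergence. $\square$

**Proof of Theorem 3.** The set $\Omega=\{\bar f\ge t_k\}$ is a union of cells of finite positive volume. It therefore belongs to $\mathcal G$ and satisfies $F(\Omega)=\int_\Omega\bar f$. Hence

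$$L_{t_k}(\Omega)=1-\int(\bar f-t_k)_+\le1-\int(f-t_k)_++\|f-\bar f\|_{L^1}=L^*(t_k)+\|f-\bar f\|_{L^1}.$$

With this $\Omega$, Lemma 1 gives (7) with $2\Delta_n+\|f-\bar f\|_{L^1}$ in place of $2\Delta_n$. The rest of the proof is unchanged. $\square$

**Proof of Proposition 1.** Let $U$ and $V$ be empirical clusters at levels $u$ and $t$ respectively, with $u>t$. We may assume that both have finite volume, since otherwise every set in $\mathcal G$ has infinite risk and the claim is trivial. With $D=U\setminus V$,

$$\begin{aligned}L_{n,t}(U\cup V)-L_{n,t}(V)&=t\,\mathrm{Leb}(D)-F_n(D)\\&\le u\,\mathrm{Leb}(D)-F_n(D)=L_{n,u}(U)-L_{n,u}(U\cap V)\le0.\end{aligned}$$

So $U\cup V\in\mathcal G$ is an empirical $t$-cluster, and the claim follows by induction on $k$. $\square$

**Proof of Proposition 2.** *Construction.* On $\mathcal X=\mathbb R$, take $f(x)=2x\,\mathbf 1_{[0,1]}(x)$. Let $B_m=[0,m^{-1/2}]$, so that $F(B_m)=1/m$. The class $\mathcal G$ consists of the empty set, the intervals $[a,1]$ with $0\le a\le1$, and, for each integer $m\ge1$, the sets *of order $m$*. These are the sets $[a,1]\cup S\cup J$, where $S\subset B_m$ has at most $m$ points and $J\subset(1,\infty)$ is an interval of length $1/(2m)$.

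*Assumptions.* The class contains every set $\{f\ge t\}$ with $t>0$, so $\mathbf A_3$ holds. Put $q=\lceil\sqrt n\rceil$. Almost surely the observations are distinct and lie in $(0,1)$, so $F_n(S\cup J)\le q/n+F_n(B_q)$ for sets of any order. Thus $\mathcal R_n$ exceeds the Rademacher average of the VC class of intervals by at most $q/n+1/q$, and $\mathbf A_4$ holds.

Empirical clusters exist almost surely. Indeed, one may restrict to $a\in\{X_1,\dots,X_n,1\}$ and discard the orders $m$ with $F_n(B_m)=0$, which leaves finitely many values of $L_{n,t}$.

*Shape of the clusters.* If $\Omega$ agrees up to a null set with $[a,1]\cup J$, for any $J\subset(1,\infty)$, direct computation gives

$$L_t(\Omega)-L^*(t)=(a-t/2)^2+t\,\mathrm{Leb}(J),\qquad 0<t\le1. \tag{8}$$

By (3) and Chebyshev's inequality, with probability tending to one,

$$2\Delta_n\le\frac1{256},\qquad F_n(B_q)\ge\frac{0.9}{\sqrt n},\qquad F_n(B_{3q})\le\frac{0.35}{\sqrt n}.$$

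Work on this event with $n$ large, and consider an empirical cluster at a level $t\in[3/4,1]$. As in Lemma 1, its excess risk (8) is at most $2\Delta_n$. Hence $a\ge3/8-1/16=5/16$, and $[a,1]$ is disjoint from $B_q$.

Adding to $[a,1]$ the best pair $(S,J)$ of order $q$ lowers $L_{n,t}$ by at least

$$\min\{q/n,F_n(B_q)\}-\frac1{2q}\ge\frac{0.4}{\sqrt n}.$$

A pair of order $m\ge3q$ lowers it by at most $F_n(B_{3q})\le0.35/\sqrt n$. The cluster therefore has some order $m<3q$, and its interval $J$ has length at least $1/(6q)$. The position of $J$ does not affect $L_{n,t}$, so we may choose $J\subset(k,k+1)$ at level $t_k$.

*The unions.* Let $M\sim\sqrt n\log(4/3)$ be the number of levels $t_k\ge3/4$, and let $U_k=\bigcup_{i\le k}\tilde\Omega_{t_i}$. Apply (8) at $t=1/2$.

- For $k\le M$, the set $U_k$ has $a\ge5/16$, so its excess risk is at least $1/256$.
- For $k>M$, it has volume at least $M/(6q)$ in $(1,\infty)$. Its excess risk is at least $M/(12q)$, which tends to $\log(4/3)/12>1/256$.
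- The empty set has excess risk $9/16$.

Every level set $\{s_N\ge u\}$ with $u>0$ is one of these sets, which proves the claim. $\square$
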